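# MLE EXISTENCE UNDER SYMMETRIC FEATURES: AN EXACT LAW FOR THREE CLASSES AND NO GENERAL THRESHOLD FOR FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much of the phase transition for the multinomial logistic MLE is due to Gaussian features. For two classes and uniformly random labels, the theorems of Wendel and Cover give the existence probability exactly, independently of the feature density. We prove an exact distribution-free formula for three classes. It holds at every sample size and dimension, for every sign-symmetric design with a density, without independence or moment assumptions. The threshold is 12/5 observations per feature, with an explicit Gaussian transition window. We then show that three is the last number of classes for which such a theorem is possible. For every $K\ge4$, some symmetric Gaussian mixture has a threshold different from the Gaussian one, and some smooth symmetric feature law has no sharp threshold at all. For large $K$, the Gaussian threshold has order $K/\log K$, whereas the existence probability can stay bounded away from zero and one at all ratios from order $\sqrt K$ to order $K$.

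## 1 INTRODUCTION

A multinomial logistic likelihood has a finite maximizer exactly when no linear predictor separates the classes, with ties allowed. The sample size at which this happens marks the point where maximum likelihood becomes usable. For random labels it is also the storage capacity of a linear classifier. Its sharp value is known for Gaussian features. We ask whether that value, or even the existence of a sharp value, belongs to the model or to the Gaussian assumption.

The separation criterion is due to Albert & Anderson (1984). With two classes and fair labels, Wendel (1962) and Cover (1965) showed that $n$ observations in dimension $d$ satisfy
$$\mathbb P\{\text{MLE exists}\}=\mathbb P\{\mathrm{Bin}(n-1,\tfrac12)\ge d\}\tag{1}$$
for every design in general position. Candès & Sur (2020) found the binary threshold for Gaussian features with a signal. Anonymous (2026) recently solved the Gaussian problem for any fixed number $K$ of classes. With uniform labels, their threshold in $n/d$ is $2$, $12/5$ and $2.758\ldots$ for $K=2,3,4$. They ask whether the transition stays sharp for other features, and what determines its location.

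**Our contributions.** We answer both questions for uniform labels and sign-symmetric features, which is the setting of Wendel's theorem. For three classes the feature distribution has no effect, and we give the existence probability exactly (Theorem 2.2). The threshold $12/5$ is stable under weak signals, uniformly over feature laws (Corollary 2.3). For every $K\ge4$ the threshold depends on the feature law, and so does its order of growth in $K$ (Theorem 2.4). We compute it for a family of Gaussian mixtures (Proposition 3.1). Finally, for every $K\ge4$ a sharp threshold can fail to exist (Theorem 2.5). Thus every symmetric feature model has a sharp transition if and only if $K\le3$.

The binary proof counts the regions of a hyperplane arrangement. Multiclass decision regions do not form an arrangement, because a tie between two classes matters only when both are on top. For three classes, sign symmetry repairs this defect: a tied pair is either on top or at the bottom, and negation exchanges the two cases. With four classes a tie can occur in the middle. We show that the resulting dependence on the design survives in the high-dimensional limit.

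Related work gives exact binary probabilities for Gaussian features with an intercept (Kuchelmeister, 2024) and multiclass bounds through Tverberg partitions (De Loera & Hogan, 2020). Our use of the Euler characteristic follows Zaslavsky (1975) and Amelunxen & Lotz (2017), who treat regions of hyperplane arrangements. Lemma B.1 is a tool of the same kind as the matrix Gaussian comparison of Ghane et al. (2026); we prove it directly because we need exact feasibility with a rate. Three constructions borrow ideas from other subjects. The operation on pairs of cones resembles channel polarization (Arıkan, 2009). The peaked predictors in Appendix C.3 resemble super-resolution certificates (Candès & Fernandez-Granda, 2014). The chain in Appendix D is a form of seeded spatial coupling (Krzakala et al., 2012).

## 2 MODEL AND PHASE TRANSITIONS

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms. For a closed convex cone $C$ with polar $C^\circ$, and a standard Gaussian vector $z$, put
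$$\delta(C)=\mathbb E|\Pi_Cz|^2,\qquad \kappa(C)=\delta(C^\circ)=\mathbb E\operatorname{dist}^2(z,C).$$
The statistical dimension $\delta$ is monotone and does not depend on the ambient space. Both quantities add over products, and their sum is the ambient dimension (Amelunxen et al., 2014).

### 2.1 Multinomial logistic model

Let $q=K-1$ and $V=\{v\in\mathbb R^K:\sum_jv_j=0\}$. The parameter is a matrix $W\in\mathbb R^d\otimes V$, and the fitted class probabilities at $x$ are the softmax of $W^\top x$. No intercept is fitted. The decision cones and the cone of separators are
$$C_y=\{v\in V:v_y\ge v_j\text{ for all }j\},\qquad \mathcal S=\{W:W^\top x_i\in C_{Y_i}\text{ for all }i\le n\}.$$
If the design $X\in\mathbb R^{n\times d}$ has a density, then almost surely the MLE exists if and only if $\mathcal S=\{0\}$ (Albert & Anderson, 1984). The sample is *strictly separable* if some $W$ has $W^\top x_i\in\operatorname{int}C_{Y_i}$ for all $i$. Except in Corollary 2.3, the labels are iid uniform and independent of $X$.

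A *feature model* is a sequence $\mu=(\mu_d)$ of probability densities on $\mathbb R^d$, from which the rows are drawn independently. It is *symmetric* if every $\mu_d$ is even. It has *sharp threshold* $\alpha_\star$ if, as $n/d\to\alpha$, the existence probability tends to zero for $\alpha<\alpha_\star$ and to one for $\alpha>\alpha_\star$.

Let $\kappa_r$ be the value of $\kappa(C_y)$ with $r+1$ classes. Anonymous (2026, Corollary I.3 and Appendix K.1) shows that Gaussian features have threshold $\alpha_K=q/\kappa_q$, where
$$\kappa_0=0,\qquad\kappa_1=\tfrac12,\qquad\kappa_2=\tfrac56,\qquad\kappa_3=\tfrac54-\tfrac{3}{2\pi}\arcsin\tfrac13.\tag{2}$$
The distance from $z$ to $C_y$ is within a factor $\sqrt2$ of $\max_jz_j-z_y$, so $\alpha_K\asymp K/\log K$.

### 2.2 An exact law for three classes

**Assumption 2.1.** The matrix $X$ has a density, and its law is unchanged when any one row is negated.

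The rows may be dependent, differently distributed and arbitrarily heavy-tailed.

To state the formula, draw $n$ independent marks. Each mark equals $0$, $1$, $2$ or $3$ with probability $1/6$ each, and is blank with probability $1/3$. Let $N_j$ count the marks equal to $j$, and set
$$e=(d-N_0)_+,\qquad \Delta=\Big(\sum_{j=1}^3(e-N_j)_+-e\Big)_+,\qquad T=2N_0+N_1+N_2+N_3 .$$

**Theorem 2.2.** *Let $K=3$ and $n\ge d\ge1$. Under Assumption 2.1,*
$$\boxed{\mathbb P\{\text{MLE exists}\}=\mathbb E(-1)^\Delta,\qquad \mathbb P\{\text{strictly separable}\}=\mathbb E(-1)^{T+\Delta}.}\tag{3}$$
*Moreover, with independent binomials and $\rho=\frac12+\frac{\sqrt2}3<0.972$,*
$$\Big|\mathbb P\{\text{MLE exists}\}-\mathbb P\{\mathrm{Bin}(n-1,\tfrac12)+\mathrm{Bin}(n,\tfrac13)\ge2d\}\Big|\le6\rho^n.\tag{4}$$
*The probability that the sample has neither an MLE nor a strict separator is at most $12\rho^n$.*

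**Corollary 2.3.** *Let $K=3$.*

*(a) Uniformly over $d$ and over designs satisfying Assumption 2.1,*
$$\mathbb P\{\text{MLE exists}\}=\Phi\Big(\frac{5n-12d}{\sqrt{17n}}\Big)+O(n^{-1/2}),$$
*where $\Phi$ is the standard normal distribution function.*

*(b) For each $\varepsilon>0$ there is $\eta>0$ with the following property. Take any symmetric feature model, and softmax labels whose true parameter satisfies $\mathbb E|W_0^\top x|^2\le\eta$. As $n\to\infty$, the existence probability tends to zero if $n/d\le12/5-\varepsilon$, and to one if $n/d\ge12/5+\varepsilon$.*

Both results are proved in Appendix A.

### 2.3 Four or more classes

One bound holds for all feature models. Any two classes together contain about $2n/K$ observations, with fair labels. If $n/d\to\alpha>K$, then (1) forces their coefficient vectors in a separator to agree. Hence the MLE exists with probability tending to one, and no threshold exceeds $K$.

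**Theorem 2.4.** *There is an absolute constant $c>0$ such that, for every $K\ge4$, there are symmetric mixtures of isotropic Gaussians with sharp thresholds satisfying, respectively,*
$$\text{(a) }\ \alpha_\star\ne\alpha_K,\qquad\text{(b) }\ \alpha_\star\le5\sqrt K,\qquad\text{(c) }\ \alpha_\star\ge cK.$$

The largest threshold among symmetric models therefore has order exactly $K$, a logarithmic factor above the Gaussian value. The proof is in Appendix C.

**Theorem 2.5.** *For every $K\ge4$ there are a symmetric feature model with smooth positive densities, numbers $0<\alpha'<\alpha''$, and $\eta>0$ such that*
$$\eta\le\mathbb P\{\text{MLE exists}\}\le1-\eta$$
*for all large $d$ and all $n\in[\alpha'd,\alpha''d]$. For large $K$ one can take $\alpha'=6\sqrt K$ and $\alpha''=cK/2$.*

The proof is in Appendix D. Without symmetry, the same failure occurs already at $K=3$ (Remark D.2).

**Proof strategy.** For three classes, a randomly signed decision cone has the same average indicator function as a random linear subspace. The Euler characteristic turns this identity into (3). For more classes, we reduce the threshold of a Gaussian mixture to a finite-dimensional quantity. If that quantity were independent of the mixture, a sequence of degenerations would force $\kappa_3=15/14$, contrary to (2). Finally, we link two models with different thresholds into a chain, along which the effect of a bounded number of observations spreads to the whole sample.

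## 3 INTERPRETING THE RESULTS

### 3.1 Binary, three-class and four-class benchmarks

Formula (4) has the same form as (1). A binary observation uses up one of the $d$ parameters with probability $1/2$. A three-class observation uses up $0$, $1$ or $2$ of the $2d$ parameters with probabilities $1/3$, $1/2$ and $1/6$. The mean is $5/6$, which gives the threshold $12/5$.

For $d=1$, formula (3) gives existence probability $1-6(2^{-n}-3^{-n})$. At $n=2$ this is $1/6$, the probability that two observations have the same label and opposite signs.

For four classes, (2) gives $\alpha_4=12/(5-p)$ with $p=\frac6\pi\arcsin\frac13$. This $p$ is the probability that four Gaussian points in the plane are in convex position. That probability, from Sylvester's four-point problem, depends on the distribution, whereas three generic points always form a triangle.

### 3.2 Local feature geometry can change the threshold

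Let $D_i=s_iC_{Y_i}$, with independent uniform signs $s_i$. For vectors $b_1,\dots,b_r$ in a Euclidean space $E$, define the random variable
$$J(b_1,\dots,b_r)=\kappa\{w\in E\otimes V:w^\top b_i\in D_i\text{ for all }i\}=\delta\Big(\sum_ib_i\otimes D_i^\circ\Big).\tag{5}$$
It depends on the vectors only through their Gram matrix. It is at most $qr$, and it cannot decrease when a vector is added. For orthogonal nonzero vectors it equals $r\kappa_q$. If the Gram matrix is $AA^\top$ with $A$ invertible, then $J=\kappa(A^{-1}\prod_iD_i)$, where $A$ acts on the row index. In particular, $J$ is continuous on positive-definite Gram matrices.

A *template* consists of vectors $a_1,\dots,a_m\in\mathbb R^p$, positive rates $\lambda_1,\dots,\lambda_m$ with sum $\lambda$, and a noise level $\sigma>0$. A *group* contains independent $\mathrm{Poisson}(\lambda_l)$ numbers of items of each type $l$. Item $i$, of type $l_i$, carries the vector $b_i=(a_{l_i},\sigma e_i)$, where the $e_i$ are orthonormal. Let $\psi$ be the expectation of $J$ for a group.

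Call a feature model *regular with threshold* $\alpha_\star$ if a sample of size $\mathrm{Poisson}(\alpha d)$ has the following behavior with probability $1-O(1/d)$: it is strictly separable for each fixed $\alpha<\alpha_\star$, and has $\mathcal S=\{0\}$ for each fixed $\alpha>\alpha_\star$. Both events are monotone in the sample, so such a threshold is sharp.

**Proposition 3.1.** *Fix $K\ge2$ and a template, and let $M=\lceil qd/\psi\rceil$. There are deterministic matrices $H_1,\dots,H_M\in\mathbb R^{d\times p}$ such that the feature model*
$$x=s\,(H_ga_l+\sigma z)\tag{6}$$
*is regular with threshold $\alpha_\star=q\lambda/\psi$. Here $s$ is a uniform sign, $g$ is uniform on $\{1,\dots,M\}$, $l$ has probabilities $\lambda_l/\lambda$, and $z\sim N(0,I_d)$, all independent.*

The proof is in Appendix B. The template $m=1$, $a_1=0$ shows that Gaussian features are regular with threshold $\alpha_K$. In general, the threshold is determined by the angles within bounded groups of strongly correlated observations.

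## 4 DISCUSSION

For uniform labels and symmetric features, the three-class transition belongs to the model, even at finite sample size. From four classes on, both its location and its sharpness require assumptions on the features.

The exact law does not cover a fitted intercept or a strong signal. The designs in Theorem 2.5 use widely separated scales, and we do not know which conditioning assumptions restore sharpness. We also do not determine the smallest possible threshold for a given $K$.

## A THE THREE-CLASS FORMULA

We use the combinatorial Euler characteristic $\chi$. It is a linear functional on the span of indicator functions of polyhedra. Its value on a nonempty relatively open polyhedron of dimension $k$ is $(-1)^k$. By Euler's relation, it vanishes on every closed polyhedral cone that is not a linear subspace (see Amelunxen & Lotz, 2017).

*Proof of Theorem 2.2.* **An identity for one observation.** Associate a subspace $F\subseteq V$ with each mark. A blank gives $V$, mark $0$ gives $\{0\}$, and mark $j\ge1$ gives the line $\{v_{j+1}=v_{j+2}\}$, with indices modulo $3$. For $D=sC_Y$ and every $v\in V$,
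$$\mathbb E\,1_D(v)=\mathbb E\,1_F(v),\qquad \mathbb E\,1_{\operatorname{int}D}(v)=\mathbb E\,(-1)^{\operatorname{codim}F}1_F(v).\tag{7}$$
To check this, consider $v$ with distinct coordinates, $v$ with exactly two equal coordinates, and $v=0$. Both sides of the first identity equal $1/3$, $1/2$ and $1$, respectively. Both sides of the second equal $1/3$, $1/6$ and $0$.

**The full sample.** By Assumption 2.1, we may multiply the rows by independent uniform signs and then condition on the original matrix $X$, which has rank $d$. The separator cone becomes $\mathcal S=\{W:W^\top x_i\in D_i\text{ for all }i\}$. Let $\mathcal S'$ be the set of strict separators, and let $\mathcal L=\{W:W^\top x_i\in F_i\text{ for all }i\}$. Multiplying (7) over $i$ gives identities between finite linear combinations of functions of $W$:
$$\mathbb E\,1_{\mathcal S}=\mathbb E\,1_{\mathcal L},\qquad\mathbb E\,1_{\mathcal S'}=\mathbb E\,(-1)^T1_{\mathcal L}.$$
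The cone $\mathcal S$ contains no line, so $\chi(\mathcal S)$ is one if $\mathcal S=\{0\}$ and zero otherwise. The set $\mathcal S'$ is open in a space of even dimension $2d$, so $\chi(\mathcal S')$ is one if it is nonempty and zero otherwise. Applying $\chi$ gives (3) with $\dim\mathcal L$ in place of $\Delta$.

**The dimension.** The column differences $u_j=w_{j+1}-w_{j+2}$ identify $W$ with a triple satisfying $u_1+u_2+u_3=0$. Let $U_0$ be the orthogonal complement of the rows marked $0$. Let $U_j$ be the orthogonal complement of the rows marked $0$ or $j$. Then $\mathcal L$ is the kernel of the sum map $U_1\times U_2\times U_3\to U_0$.

For Gaussian $X$, the space $U_0$ has dimension $e$. Given $U_0$, the $U_j$ are independent uniform subspaces of it, with dimensions $(e-N_j)_+$. The sum map thus has rank $\min\{e,\sum_j(e-N_j)_+\}$ almost surely. Hence $\dim\mathcal L=\Delta$ for Lebesgue-almost every $X$, which proves (3).

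**The binomial approximation.** Put $\Delta'=(2d-T)_+$. Then $\Delta\ge\Delta'$, with equality if $e=0$ or $\max_{j\ge1}N_j\le e$. If they differ, then $\Delta>0$ and, say, $N_1>e$. These two facts force $N_2+N_3<e<N_1$. Therefore
$$\mathbb P\{\Delta\ne\Delta'\}\le3\,\mathbb E\,2^{(N_1-N_2-N_3)/2}=3\rho^n.$$
Replacing $\Delta$ by $\Delta'$ changes each expectation in (3) by at most $6\rho^n$.

The generating function of $T$ is $\big(\frac{1+t}2\cdot\frac{2+t}3\big)^n$. So $T$ has the law of $T'+B$, where $T'$ is the sum of binomials in (4) and $B$ is an independent fair bit. Averaging over $B$ gives
$$\mathbb E(-1)^{\Delta'}=\mathbb P\{T'\ge2d\},\qquad \mathbb E(-1)^{T+\Delta'}=\mathbb E(-1)^{(T-2d)_+}=\mathbb P\{T'<2d\}.$$
The remaining assertions follow. ∎

*Proof of Corollary 2.3.* For $n<d$ there is no MLE, and the binomial probability in (4) is also zero. Part (a) now follows from (4) and the Berry–Esseen theorem.

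For (b), let $\mathcal B$ be the outcome whose probability is claimed to vanish. Under uniform labels, (4) and Hoeffding's inequality give $\mathbb P(\mathcal B)\le7e^{-c_\varepsilon n}$ for some $c_\varepsilon>0$. The likelihood ratio of softmax labels to uniform labels is at most $\exp(\sqrt2\sum_i|W_0^\top x_i|)$. By Chebyshev's inequality, $\sum_i|W_0^\top x_i|\le2\sqrt\eta\,n$ except with probability at most $1/n$. For small $\eta$, the softmax probability of $\mathcal B$ is therefore at most $1/n+7e^{-c_\varepsilon n/2}$. ∎

## B THRESHOLDS OF GAUSSIAN MIXTURES

### B.1 An escape lemma

We use the inequality of Gordon (1988). If $\Omega$ is a compact set of unit vectors with width $w(\Omega)=\mathbb E\sup_{u\in\Omega}\langle z,u\rangle$, and $G$ is standard Gaussian with $m$ rows, then
$$\mathbb P\Big\{\min_{u\in\Omega}|Gu|\le\sqrt{m-1}-w(\Omega)-t\Big\}\le e^{-t^2/2},\qquad t>0.\tag{8}$$
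The unit vectors of a convex cone $C$ have width at most $\sqrt{\delta(C)}$.

Call a cone in $\mathbb R^n\otimes V$ *balanced* if every permutation of the classes, combined with a suitable permutation of the rows, preserves it.

**Lemma B.1.** *Fix $K$ and $\varepsilon>0$. Let $\mathcal N\subseteq\mathbb R^n\otimes V$ be a balanced polyhedral cone. Let $G\in\mathbb R^{n\times k}$ be standard Gaussian, with $k\le n$. If $\delta(\mathcal N)\le q(k-\varepsilon n)$, then with probability $1-O(1/n)$ no nonzero $U\in\mathcal N$ satisfies $G^\top U=0$. The implied constant depends only on $K$ and $\varepsilon$.*

*Proof.* Identify $V$ isometrically with $\mathbb R^q$. Split $G=[G_1,G_2]$, where $G_2$ has $k_2=\lfloor\varepsilon n/2\rfloor$ columns and $G_1$ has $k_1=k-k_2$. We first show that $\mathcal N_1=\{U\in\mathcal N:G_1^\top U=0\}$ has small statistical dimension, and then eliminate it using $G_2$.

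**Interpolation.** Consider two families of linear maps $\mathbb R^{n\times q}\to\mathbb R^{k_1\times q}$:
$$\mathcal E_1=\{e_je_i^\top\otimes I_q\},\qquad\mathcal E_0=\{q^{-1/2}e_je_i^\top\otimes e_ae_b^\top\}.$$
Take independent standard Gaussians $g_E$ and a standard Gaussian $Z\in\mathbb R^{n\times q}$. For a constant $\theta$ chosen below, put
$$\Gamma_t=\sqrt{\theta/n}\Big(\sqrt t\sum_{\mathcal E_1}g_EE+\sqrt{1-t}\sum_{\mathcal E_0}g_EE\Big),\qquad f(\Gamma)=\max_{U\in\mathcal N}\{2\langle Z,U\rangle-|U|^2-|\Gamma U|^2\}.$$
We identify $\Gamma_1U$ with $\sqrt{\theta/n}\,G_1^\top U$. Let $U$ be the maximizer and $R=\Gamma U$. Homogeneity gives $f=|U|^2+|R|^2\le|Z|^2$.

By strong concavity, $U$ is locally Lipschitz in $(\Gamma,Z)$. Consider the span of the smallest face of $\mathcal N$ containing $U$. Let $S$ be the inverse of the compression of $I+\Gamma^\top\Gamma$ to this span, extended by zero. Then $U=SZ$, and $S$, $\Gamma S$, $\Gamma S\Gamma^\top$ all have operator norm at most one. There are finitely many faces, so almost everywhere the derivative of $U$ can be computed with the face held fixed:
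$$\dot U=S(\dot Z-\dot\Gamma^\top R-\Gamma^\top\dot\Gamma U).\tag{9}$$
As functions of $(g,Z)$, the entries of $U^\top U$ and $R^\top R$ therefore have gradients of norm $O(|Z|+|Z|^2/\sqrt n)$. By the Gaussian Poincaré inequality their variances are $O(n)$, and so is the variance of $f$.

The laws of $\Gamma_t$ and $Z$ are invariant under row and class permutations. Since $\mathcal N$ is balanced, $\mathbb EU^\top U$ and $\mathbb ER^\top R$ commute with all class permutations. These act irreducibly on $V$, so both expectations are scalar matrices. Consequently,
$$\mathbb E\big|U^\top U-q^{-1}|U|^2I_q\big|+\mathbb E\big|R^\top R-q^{-1}|R|^2I_q\big|=O(\sqrt n).\tag{10}$$

Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb Ef(\Gamma_t)=\frac\theta{2n}\mathbb E\Big[\sum_{\mathcal E_1}f''[E,E]-\sum_{\mathcal E_0}f''[E,E]\Big].$$
Here $f'[E]=-2\langle R,EU\rangle$, so (9) yields
$$\tfrac12f''[E,E]=\langle EU,(\Gamma S\Gamma^\top-I)EU\rangle+\langle E^\top R,SE^\top R\rangle+2\langle EU,\Gamma SE^\top R\rangle.$$
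The outer products of the vectors $EU$ sum to $I_{k_1}\otimes U^\top U$ over $\mathcal E_1$, and to $q^{-1}|U|^2I$ over $\mathcal E_0$. By (10), the first terms contribute an expected difference of $O(n^{3/2})$. The same argument applies to the second terms. By Cauchy–Schwarz, the sum of the third terms over either family has absolute value at most $2|\Gamma S|\,|U|\,|R|\le2\sqrt{nq}\,|Z|^2$. Hence
$$|\mathbb Ef(\Gamma_1)-\mathbb Ef(\Gamma_0)|=O(\sqrt n).$$

**The endpoints.** The matrix $\Gamma_0$ has iid entries, and $\sqrt{k_1q}-\sqrt{\delta(\mathcal N)}\ge\varepsilon\sqrt{nq}/4$. By (8), except with exponentially small probability, $|\Gamma_0U|^2\ge\theta\varepsilon^2|U|^2/64$ on $\mathcal N$. Thus $\mathbb Ef(\Gamma_0)\le64nq/(\theta\varepsilon^2)+o(n)$. Choose $\theta$ so that $\mathbb Ef(\Gamma_1)\le k_2/(8q^3)$ for large $n$.

Restricting the maximum to $\mathcal N_1$ gives $\delta(\mathcal N_1)\le\mathbb E_Zf(\Gamma_1)$. By Chebyshev's inequality, $\delta(\mathcal N_1)\le k_2/(4q^3)$ with probability $1-O(1/n)$.

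**The remaining columns.** Every unit $U\in\mathcal N_1$ has a column of norm at least $q^{-1/2}$. Let $\Omega$ consist of all such columns, normalized. Treating the $q$ column positions separately gives $w(\Omega)\le q^{3/2}\sqrt{\delta(\mathcal N_1)}\le\sqrt{k_2}/2$. By (8), the kernel of $G_2^\top$ misses $\Omega$ except with exponentially small probability. ∎

### B.2 Proof of Proposition 3.1

**Random centers.** First let the $H_g$ be independent standard Gaussian matrices. Take a sample of size $n\sim\mathrm{Poisson}(t\lambda M)$, with fixed positive $t\ne1$. It splits into $M$ independent groups, with all rates multiplied by $t$. Let $\psi(t)$ be the expected value of $J$ for such a group. This function is strictly increasing: adding items never decreases $J$, and adding one to an empty group increases it.

Condition on the group indices, types, signs and labels. The unsigned rows of group $g$ have the law of $A_gG_g$, where $G_g$ is standard Gaussian and $A_g$ is the square root of the Gram matrix of its vectors $b_i$. Stack the $G_g$ into $G\in\mathbb R^{n\times d}$. Then $W$ is a separator exactly when
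$$GW\in\mathcal K:=\prod_gA_g^{-1}\prod_{i\in g}D_i,$$
and it is strict exactly when $GW\in\operatorname{int}\mathcal K$. For any fixed $\eta>0$, Chebyshev's inequality puts $n/M$ and $\kappa(\mathcal K)/M$ within $\eta$ of $t\lambda$ and $\psi(t)$, with probability $1-O(1/d)$.

**Balancing.** The *pattern* of a group records how many items have each type, sign and label. For each pattern with at most $r_0$ items and probability $p_0$, retain $\lfloor(1-\eta')p_0M\rfloor$ groups with that pattern. Take $r_0$ large and $\eta'$ small. With probability $1-O(1/d)$, these groups are available and all other groups together contain at most $\eta M$ rows.

Class permutations preserve pattern probabilities, so the retained product is balanced. In either $\mathcal K$ or $\mathcal K^\circ$, replace the factors of the other groups by the whole space. This gives a larger, balanced cone, and increases $\delta$ by at most $q\eta M$.

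**The two sides.** Recall that $\psi(1)M=qd+O(1)$. Suppose $t<1$. For small $\eta$, the enlargement of $\mathcal K^\circ$ has $\delta\le q(d-\varepsilon n)$ with a fixed $\varepsilon>0$. If $n\ge d$, Lemma B.1 excludes nonzero $U\in\mathcal K^\circ$ with $G^\top U=0$. By the separating hyperplane theorem, some $GW$ then lies in $\operatorname{int}\mathcal K$. If $n<d$, this holds by surjectivity.

Suppose $t>1$. Since $\delta(\mathcal K)=nq-\kappa(\mathcal K)$, the enlargement of $\mathcal K$ has $\delta\le q(n-d-\varepsilon n)$. The column space of $G$ has the law of the orthogonal complement of $n-d$ Gaussian vectors. Lemma B.1 with $k=n-d$ gives $\mathcal S=\{0\}$. On both sides the failure probability is $O(1/d)$.

**Deterministic centers.** Enumerate the numbers $1\pm1/j$, $j\ge2$, as $t_1,t_2,\dots$. Let $p_k(H)$ be the failure probability at $t_k$ given the centers, so that $\mathbb Ep_k\le C_k/d$. For each $d$, choose $H$ with $\sum_k2^{-k}d\,p_k(H)/C_k\le1$. Then $p_k(H)=O(1/d)$ for every fixed $k$. Since $\lambda M/d\to q\lambda/\psi$, monotonicity in the sample completes the proof. ∎

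## C DEPENDENCE ON THE FEATURE LAW

### C.1 Two nearly parallel observations

For cones $I$ and $D$, write $D-I=\{b-u:b\in D,\ u\in I\}$.

**Lemma C.1.** *For polyhedral cones $I,D\subseteq V$, the cones $\{(v,w):v\in I,\ v+rw\in D\}$ converge to $(I\cap D)\times(D-I)$ as $r\downarrow0$, in the sense of pointwise convergence of distance functions.*

*Proof.* Every member has $w\in D-I$, which is closed. Every limit of members also has $v\in I\cap D$. Conversely, let $v\in I\cap D$, $b\in D$ and $u\in I$. Then $(v+ru,b-u)$ is a member and tends to $(v,b-u)$. ∎

This convergence is preserved by products and by fixed invertible linear maps. By dominated convergence, it implies convergence of $\kappa$.

### C.2 Proof of Theorem 2.4(a)

**Lemma C.2.** *If $K\ge4$, there are $m$ and linearly independent $a_1,\dots,a_m$ with $\mathbb EJ(a_1,\dots,a_m)\ne m\kappa_q$.*

*Proof.* Suppose not.

**A conservation law.** Call a random tuple of cones $(D_1,\dots,D_m)$ *invariant* if $\mathbb E\kappa(A^{-1}\prod_iD_i)$ is the same for all invertible $A$. By assumption, every tuple of independent signed decision cones is invariant. By Lemma C.1, replacing two entries $(I,D)$ of an invariant tuple by $(I\cap D,D-I)$ gives an invariant tuple with the same value.

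For finitely supported signed measures $\nu,\nu'$ on cones, define
$$\Xi(\nu,\nu')=\iint\big[\kappa(I\cap D)+\kappa(D-I)-\kappa(I)-\kappa(D)\big]\,\nu(dI)\,\nu'(dD).$$
Start from the law of $sC_Y$, and repeatedly apply the operations $I\cap D$ and $D-I$ to independent cones. Let $\mathcal A$ be the linear span of all laws so obtained. It is closed under the bilinear extensions of both operations.

Any two of these laws can be built from disjoint entries of a long independent tuple. They therefore occur as independent entries of an invariant tuple. Performing one more replacement and taking $A$ to be the identity gives
$$\Xi(\nu,\nu')=0\qquad\text{for all }\nu,\nu'\in\mathcal A.\tag{11}$$

**A random ray lies in $\mathcal A$.** For a set $P$ of classes, let $R_P$ be the ray generated by the projection of its indicator vector onto $V$. This is $\{0\}$ if $P$ is empty or contains every class. Let $\mathsf R$ be the law of $R_P$ for a uniform subset $P$, and let $\mathsf O$ be the point mass at $\{0\}$.

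Intersect $m$ independent signed decision cones. Let $P$ and $Q$ be the sets of labels occurring with positive and negative signs. If they overlap, some coordinate is both largest and smallest, so the intersection is $\{0\}$. If they partition the classes, the intersection is $R_P$, and each such ordered partition has probability $2^{-m}(1-o(1))$. All other outcomes together have probability $O((\frac{K-1}{2K})^m)$. The law of the intersection is therefore
$$\mathsf O+2^{K-m}(\mathsf R-\mathsf O)+o(2^{-m}).$$
These laws lie in a fixed finite-dimensional subspace of $\mathcal A$. Taking limits gives first $\mathsf O\in\mathcal A$ and then $\mathsf R\in\mathcal A$.

**Isolating three competitors.** For a set $\Lambda$ of classes not containing $y$, put $C_{y,\Lambda}=\{v:v_y\ge v_j\text{ for }j\in\Lambda\}$. Then $\kappa(C_{y,\Lambda})=\kappa_{|\Lambda|}$. Let $\mathsf S_r$ be the law of $\pm C_{y,\Lambda}$, with the sign, $y$ and $\Lambda$ uniform subject to $|\Lambda|=r$. Let
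$$\mathsf S(p)=\sum_{r=0}^q\binom qrp^r(1-p)^{q-r}\mathsf S_r,$$
so that $\mathsf S(1)\in\mathcal A$. Adding multiples of the indicator of $P$ shows that
$$C_{y,\Lambda}-R_P=\begin{cases}C_{y,\Lambda\cap P},&y\in P,\\ C_{y,\Lambda},&y\notin P.\end{cases}\tag{12}$$
The law $\mathsf R$ is invariant under negation, so negated cones behave in the same way. Subtracting an $\mathsf R$-ray from an $\mathsf S(p)$-cone thus gives the law $\frac12\mathsf S(p)+\frac12\mathsf S(p/2)$. By induction, $\mathsf S(2^{-k})\in\mathcal A$ for every $k$. By (11), the polynomial $p\mapsto\Xi(\mathsf R,\mathsf S(p))$ has infinitely many zeros. Hence $\Xi(\mathsf R,\mathsf S_r)=0$ for every $r\le q$.

**The contradiction.** The ray $R_P$ lies in $C_{y,\Lambda}$ unless $y\notin P$ and $\Lambda\cap P\ne\emptyset$. In that case their intersection is $\{0\}$, which raises $\kappa$ by $1/2$. Together with (12), this gives
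$$\Xi(\mathsf R,\mathsf S_r)=\tfrac14(1-2^{-r})+\tfrac12\big(\mathbb E\kappa_{\mathrm{Bin}(r,1/2)}-\kappa_r\big).$$
Since $q\ge3$, we may take $r=3$. By (2), the right side is then $(15-14\kappa_3)/32$. But $\arcsin\frac13<1/\sqrt8$ gives $\kappa_3>1.08>15/14$, a contradiction. ∎

Use the vectors from Lemma C.2 as a template. For $k\in\mathbb N^m$, let $J_k$ be the expected value of $J$ for a group with $k_l$ items of type $l$, and put $\|k\|=\sum_lk_l$. Then
$$e^\lambda(\psi-\lambda\kappa_q)=\sum_k(J_k-\|k\|\kappa_q)\prod_l\frac{\lambda_l^{k_l}}{k_l!}.$$
The series converges everywhere because $0\le J_k\le q\|k\|$. By continuity of $J$, its coefficient at $k=(1,\dots,1)$ is nonzero for small $\sigma$. So $\psi\ne\lambda\kappa_q$ for some positive rates, and Proposition 3.1 gives $\alpha_\star\ne\alpha_K$. ∎

### C.3 Proof of Theorem 2.4(b) and (c)

**A threshold of order at most $\sqrt K$.** Take a single unit vector with rate $\lambda=2\sqrt K$. A group contains two items with the same label and opposite signs with probability
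$$1-\big(1-(1-e^{-1/\sqrt K})^2\big)^K\ge1-\exp\{-4(1-e^{-1/2})^2\}>0.45.$$
As $\sigma\downarrow0$, the angle between their vectors tends to zero. Their cones meet only at zero, so by Lemma C.1 the value of $J$ for this pair tends to a limit of at least $q$. Monotonicity of $J$ gives $\psi\ge0.4q$ for small $\sigma$. Hence $\alpha_\star\le5\sqrt K$.

**A threshold of order $K$.** Let the types be the words $\omega$ of length $L$ over the $128$-letter alphabet $\{0,1\}^7$. Give each the rate $K/128^L$. Then $\lambda=K$, and each class has $\mathrm{Poisson}(1)$ items in a group. Define unit vectors in $\mathbb R^8$ by
$$y_\omega=\sum_{l=1}^L3^{-l}\omega_l,\qquad u_\omega=\tfrac12\big(y_\omega,\sqrt{4-|y_\omega|^2}\big).$$
If two words first differ at letter $l$, then $|u_\omega-u_{\omega'}|\ge3^{-l}/4$, and so
$$0\le\langle u_\omega,u_{\omega'}\rangle\le1-9^{-l}/32.\tag{13}$$
The template space has one copy of $\mathbb R^8$ for each word $\xi$ of length $0\le|\xi|\le L$. The vector $a_\omega$ has component $10^{-|\xi|}u_\omega$ at each prefix $\xi$ of $\omega$, and is zero elsewhere. The components at length $L$ make these vectors linearly independent.

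Suppose that the types $\omega_i$ in a group are distinct. We bound $J(a_{\omega_1},a_{\omega_2},\dots)$. Adding a common predictor to all classes does not affect the constraints, so we may compute the distance in (5) using $K$ independent standard Gaussian vectors, one per class. We modify the vector $z$ of each class to a vector $w$ such that
$$|\langle w,a_\omega\rangle|\le\tau\ \text{ for all }\omega,\qquad\langle w,a_{\omega_i}\rangle=s_i\tau\ \text{ for the items }i\text{ of that class}.\tag{14}$$
Here $\tau$ is an absolute constant. These conditions, imposed on all classes, imply every cone constraint.

First set to zero each component $z_\xi$ with $|z_\xi|>10(|\xi|+1)$, and call the result $\tilde z$. Gaussian tail bounds give $\mathbb E|z-\tilde z|^2=O(1)$, uniformly in $L$. Put $g_\omega=\sum_\xi10^{-|\xi|}\tilde z_\xi$, summed over the prefixes of $\omega$. For a sufficiently large absolute $\tau$,
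$$|g_\omega|\le\tau,\qquad|g_\omega-g_{\omega'}|\le\tau9^{-l}/32\tag{15}$$
whenever $\omega$ and $\omega'$ first differ at letter $l$.

Let the class have $r$ items, and let $h$ be the least length at which their prefixes are distinct. For each item $i$, add $10^h(s_i\tau u_{\omega_i}-g_{\omega_i})$ to the component of $\tilde z$ at its prefix of length $h$. This defines $w$. For a word $\omega$ with that prefix,
$$\langle w,a_\omega\rangle=s_i\tau\langle u_{\omega_i},u_\omega\rangle+\langle g_\omega-g_{\omega_i},u_\omega\rangle.$$
For all other words, $\langle w,a_\omega\rangle=\langle g_\omega,u_\omega\rangle$. Thus (13) and (15) give (14).

We have $|w-\tilde z|^2\le4\tau^2r\,100^h$. Given $r$, the probability that $h\ge l$ is at most $r^2\,128^{1-l}$ for $l\ge1$. Since $100<128$, the expected cost per class is $O(1)$. The event of distinct types therefore contributes at most $CK$ to the expected value of $J(a_{\omega_1},a_{\omega_2},\dots)$, with $C$ absolute.

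Groups with repeated types contribute at most one to $\psi$ once $L$ is large, uniformly in $\sigma$, because $J$ is at most $q$ times the group size. Fix such an $L$. By continuity and dominated convergence, $\psi\le CK+2$ for small $\sigma$. Hence $\alpha_\star=qK/\psi\ge cK$. ∎

## D FAILURE OF A SHARP TRANSITION

**Proposition D.1.** *Let $\mu^-$ and $\mu^+$ be regular with thresholds $\alpha_-<\alpha_+$, and let $[\alpha',\alpha'']\subset(\alpha_-,\alpha_+)$. Some feature model with smooth positive densities has existence probability bounded away from zero and one, for all large $d$ and all $n\in[\alpha'd,\alpha''d]$. It is symmetric if $\mu^-$ and $\mu^+$ are.*

*Proof.* **Construction.** Choose $\beta_-\in(\alpha_-,\alpha')$, $\beta_+>\alpha''$ and $\gamma>1$ with $\gamma\beta_+<\alpha_+$. Let $m_0=1$ and $m_{l+1}=\lceil\gamma m_l\rceil$, so that $\sum_l1/m_l<\infty$. Split the $d$ coordinates into blocks of sizes $d_0,\dots,d_L$, with $d_l=m_l$ for $l<L$ and $1\le d_L\le m_L$.

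To draw a feature, choose a level $l$ with probability $d_l/d$. Place $v\sim\mu^-_{d_l}$ in block $l$. If $l\ge1$, place $\varepsilon u$ in block $l-1$, where $u\sim\mu^+_{d_{l-1}}$. Set the other blocks to zero, and add $N(0,\zeta^2I_d)$ noise. All draws are independent. The positive numbers $\varepsilon$ and $\zeta$ depend on $d$ and are chosen below. In a sample of Poisson size, the levels are independent.

**Existence has probability bounded below.** Take a sample of size $\mathrm{Poisson}(\beta_-d)$. Let $\mathcal B_-$ be the event that, at every level, the pairs $(v_i,Y_i)$ have trivial separator cone.

Let $p_m$ be the probability of this event at a single level of dimension $m$. It is positive by (1), applied to each pair of classes in a large sample. Regularity gives $1-p_m=O(1/m)$. Hence
$$\mathbb P(\mathcal B_-)\ge\Big(\inf_mp_m\Big)\prod_{l\ge0}p_{m_l}>0,$$
uniformly in $d$.

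On $\mathcal B_-$, the design with $\varepsilon=\zeta=0$ has $\mathcal S=\{0\}$. By compactness of the unit sphere of parameters, this persists under small perturbations of the design. Choose $\varepsilon>0$ so that, for every $\zeta\le\varepsilon$, the probability of $\mathcal S=\{0\}$ is at least $\mathbb P(\mathcal B_-)/2$.

**Separation has probability bounded below.** Now take a sample of size $\mathrm{Poisson}(\beta_+d)$. Let $\mathcal B_+$ be the event that level $0$ is empty and that, at each level $l\ge1$, the pairs $(u_i,Y_i)$ have a strict separator $W_{l-1}$.

The mean number of observations at level $l$ is at most $\beta_+m_l$, so its condition holds with probability at least $e^{-\beta_+m_l}$. Also $\beta_+m_l/m_{l-1}\to\gamma\beta_+<\alpha_+$, so regularity bounds its failure probability by $O(1/m_{l-1})$. Thus $\mathbb P(\mathcal B_+)$ is bounded below uniformly in $d$.

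On $\mathcal B_+$, set $W_L=0$ and let $W$ have block $l$ equal to $t^lW_l$. When $\zeta=0$, an observation at level $l$ has predictor
$$t^{l-1}\big(\varepsilon W_{l-1}^\top u_i+tW_l^\top v_i\big).$$
For small $t>0$, this lies in $\operatorname{int}C_{Y_i}$ for every $i$. Strict separability is an open condition. We can therefore choose $0<\zeta\le\varepsilon$ so that it holds with probability at least $\mathbb P(\mathcal B_+)/2$.

**Fixed sample sizes.** With probability tending to one, the first Poisson size is below $\alpha'd$ and the second is above $\alpha''d$. Monotonicity transfers both lower bounds to every $n\in[\alpha'd,\alpha''d]$. ∎

*Proof of Theorem 2.5.* Apply Proposition D.1 to the Gaussian model and the mixture of Theorem 2.4(a), ordered by their thresholds. Both are regular by Proposition 3.1. For large $K$, use the mixtures of parts (b) and (c) instead. ∎

**Remark D.2 (Symmetry is needed for three classes).** Proposition 3.1 and its proof remain valid with all signs equal to $+1$. Let $K=3$ and let $\nu$ be the law of $C_Y$. For equal labels, $(I\cap D,D-I)=(C_y,V)$. For unequal labels, this pair consists of a ray and a half-plane. Thus
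$$\Xi(\nu,\nu)=\tfrac13\cdot\tfrac56+\tfrac23\big(\tfrac32+\tfrac12\big)-\tfrac53=-\tfrac1{18}\ne0.$$
The argument of Appendix C.2 gives an asymmetric regular model whose threshold is not $12/5$. Proposition D.1 then gives a three-class model with no sharp threshold.
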